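# Asymptotically Efficient Allocation from Running Totals

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider $k\ge2$ populations $\Pi_1,\dots,\Pi_k$ with densities $f(x;\theta_j)$, where $f$ is known and the means $\theta_j$ are unknown points of an open interval $\Theta$. At each stage $n$ we draw an observation $x_n$ from one of them, hoping to make $S_n=x_1+\dots+x_n$ large. Put $\theta^*=\max_j\theta_j$ and $\Delta_j=\theta^*-\theta_j$, and let $T_n(j)$ count the draws from $\Pi_j$ in the first $n$ stages. The regret is

$$R_n(\boldsymbol\theta)=n\theta^*-ES_n=\sum_j\Delta_jET_n(j).\tag{1.1}$$

Under regularity conditions, Lai and Robbins [8] showed that a rule whose regret is $o(n^\eta)$ for all $\boldsymbol\theta$ and all $\eta>0$ can do no better than

$$R_n(\boldsymbol\theta)\sim\sum_{j:\Delta_j>0}\frac{\Delta_j}{I(\theta_j,\theta^*)}\,\log n,\tag{1.2}$$

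where $I$ is the Kullback–Leibler number. They also constructed *asymptotically efficient* rules, which satisfy (1.2) whenever the means are not all equal.

Their rules see every observation. Suppose instead that only the running total $S_n$ is disclosed, and only at prescribed times $t_1<t_2<\cdots$, which we call *looks*. This is the position of a gambler who counts his money only now and then, or of a trial that reports only its pooled response. We determine when (1.2) remains attainable and what replaces it otherwise.

Set $t_0=0$. The stages in $(t_{i-1},t_i]$ form the $i$th *block*, of length $L_i$, and we write $L(t)=L_i$ on this interval. A *rule* may divide each block among the populations in any way, using the earlier totals and independent randomization. We assume throughout that

$$L_i\text{ is nondecreasing},\qquad L_i\to\infty,\qquad \sup_iL_{i+1}/L_i<\infty.\tag{1.3}$$

For exact constants we also require that

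$$L_i/\log t_i\to\rho\in[0,\infty],\qquad \log L_i/\log t_i\to\beta\in[0,1].\tag{1.4}$$

Thus $\beta=0$ when $\rho<\infty$.

Let $\psi(s;\theta)=\log E_\theta e^{sY}$, with primes denoting derivatives in $s$. Except in Theorem 5, we make three assumptions on the family.

**(A)** For some $b\in(0,\infty]$, the function $\psi$ is finite and of class $C^3$ on an open set $O\supset(-b,0]\times\Theta$. It is nonincreasing in $\theta$ for $-b<s\le0$, and $\lim_{s\downarrow-b}\psi'(s;\theta)\le\inf\Theta$.

**(B)** Either $f$ is a Lebesgue density and $e^{sx}f(x;\theta)$ is bounded in $x$ for each $(s,\theta)\in O$, or each $f(\cdot\,;\theta)$ is a distribution on the integers that charges two consecutive integers.

**(C)** If $\theta<\lambda$, then $E_\theta\{f(Y;\theta)/f(Y;\lambda)\}^\zeta<\infty$ for some $\zeta>0$.

These hold for all four families treated in [8]: normal, Bernoulli, Poisson and double exponential. Define

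$$H(d;\lambda)=\sup_s\{s(\lambda-d)-\psi(s;\lambda)\},\qquad H(d)=H(d;\theta^*),\qquad \sigma^2=\psi''(0;\theta^*),\tag{1.5}$$

$$\kappa=\min_{y>0}\frac{\sqrt y}{\log(1+y)}=1.2426\ldots,\quad\text{attained at }y_0=3.92\ldots.\tag{1.6}$$

The part of $\log n$ in (1.2) will be played by

$$G(n)=\int_e^n\frac{M(t)\,dt}{t\log t},\qquad M(t)=\begin{cases}\log t,&\rho<\infty,\\ \{L(t)\log t\}^{1/2},&\rho=\infty.\end{cases}\tag{1.7}$$

In particular $G(n)\sim\log n$ when $\rho<\infty$. The new constant is $c(\boldsymbol\theta)=\sum_{j:\Delta_j>0}c_j$, where

$$c_j=\begin{cases}\Delta_j/H(\Delta_j),&\rho=0,\\[2pt] \displaystyle\min_{0<d\le\Delta_j}\frac{\rho d}{\log\{1+\rho H(d)\}},&0<\rho<\infty,\\[8pt] \kappa\sigma\sqrt{2-\beta},&\rho=\infty.\end{cases}\tag{1.8}$$

**THEOREM 1.** *Assume* (1.3), (1.4) *and* (A)–(C).

(i) *If $0<\rho<\infty$, assume also that $k=2$ or that $f$ is a location family. Let a rule satisfy*

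$$R_n(\boldsymbol\theta)=O(n^{\beta/2+\eta})\qquad\text{for every }\boldsymbol\theta\text{ and every }\eta>0.\tag{1.9}$$

*Then for every $\boldsymbol\theta$,*

$$\limsup_{i\to\infty}R_{t_i}(\boldsymbol\theta)/G(t_i)\ge c(\boldsymbol\theta).\tag{1.10}$$

(ii) *There is a rule that satisfies* (1.9) *and for which the upper limit in* (1.10) *is at most $c(\boldsymbol\theta)$ for every $\boldsymbol\theta$.*

For $\beta=0$, condition (1.9) is that of [8]. In general $G(n)=n^{\beta/2+o(1)}$, so (i) shows that the exponent in (1.9) cannot be lowered. If $\beta<1$, then $G(t_i)-G(t_{i-1})\le t_i^{3\beta/2-1+o(1)}=o(G(t_i))$, and the upper limits may equally be taken over all $n$.

**THEOREM 2.** *Assume* (1.3) *and* (A)–(C). *An asymptotically efficient rule exists if and only if $t_i=o(i\log i)$ and $f$ is a natural exponential family.*

When $\rho=\infty$, the optimal regret involves neither the gaps $\Delta_j$ nor the information numbers. Every inferior population costs the same amount, determined by the variance of the best one. This amount is asymptotic to

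$$4\sqrt3\,\kappa\sigma\frac{n^{1/4}}{\sqrt{\log n}}\quad\text{if }t_i=i^2,\qquad (1+\sqrt2)(\log2)\,\kappa\sigma\sqrt{\frac n{\log n}}\quad\text{if }n=t_i=2^i.$$

For $\rho=\infty$ and $\beta<1$, Theorem 5 attains the optimum without knowledge of $f$. One case of (1.4) is left open: for $0<\rho<\infty$, $k\ge3$ and a family not of location type, we prove that $c(\boldsymbol\theta)$ is attainable but not that it is the smallest attainable constant.

The closest earlier work is of two kinds. In block or batched allocation [1, 7, 11] the individual observations are eventually seen, and few batches are compatible with logarithmic regret, and even with (1.2). In the aggregated anonymous feedback of Pike-Burke et al. [13], and its adversarial counterpart [3], delayed rewards are added together, but a sum is seen at every stage. The latter papers give orders of regret in terms of the delay, rather than exact constants.

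The now customary proof of the Lai–Robbins bound works with expected information (cf. [6]). That constraint is too weak here, since it can be met at logarithmic cost by giving a whole block to an inferior population with small probability. We return instead to the argument of [8, Theorem 2], which shows that the information must actually be collected on nearly every sample path. Section 2 derives the lower bound in this way. Section 3 constructs the rule. Section 4 treats exponential families, unknown families and examples.

## 2. A Lower Bound for the Regret Between Looks

Put $u_i=\log t_i$, $M_i=M(t_i)$ and $\alpha=1-\beta/2$. Let $m_{ij}$ be the number of draws from $\Pi_j$ in block $i$, and let $r_i=\sum_j\Delta_jm_{ij}$.

**THEOREM 3.** *Under the assumptions of Theorem* 1(i),

$$\liminf_{N\to\infty}\frac1{\log u_N}\sum_{i=2}^N\frac{r_i}{M_i}\ge c(\boldsymbol\theta)\qquad\text{a.s. }[P_{\boldsymbol\theta}].\tag{2.1}$$

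The letter $C$ will denote positive constants that do not depend on the block under consideration. We shall repeatedly use Bernstein's inequality. If $S$ is a sum of $B$ independent observations from finitely many fixed laws, each with a moment generating function finite near $0$, then

$$P\{|S-ES|\ge x\}\le2\exp(-x^2/CB),\qquad0\le x\le B.\tag{2.2}$$

We first measure the information in one total. Fix $\boldsymbol\theta$ and $j$ with $\Delta_j>0$. Consider a block of length $L$ in which a proportion $q_l$ is drawn from $\Pi_l$, and put $m=Lq_j$ and $x_q=\sum_lq_l\theta_l$. For $\lambda\ge\theta^*$ let

$$\Psi(s)=q_j\psi(s;\lambda)+\sum_{l\ne j}q_l\psi(s;\theta_l),\qquad\Psi^*(x)=\sup_s\{sx-\Psi(s)\}.$$

Define $J(q,\lambda)=\Psi^*(x_q)$ and $J_j(q)=J(q,\theta^*)$.

By (A) we can choose $s_0<0<s_1$ and $\lambda_0>\theta^*$ so that $O$ contains $[s_0,s_1]\times(\{\theta_1,\dots,\theta_k\}\cup[\theta^*,\lambda_0])$, and so that $\psi'(s_0;\lambda)<\theta_j$ for $\theta^*\le\lambda\le\lambda_0$. Uniformly in $q$ and these $\lambda$, the function $\Psi''$ lies between two positive constants on $[s_0,s_1]$, and for some $\delta\in(0,1)$,

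$$\Psi'(s_0)\le x_q-\delta,\qquad\Psi'(0)=x_q+q_j(\lambda-\theta_j),\qquad\Psi'(s_1)\ge x_q+\delta.$$

Hence for $|x-x_q|\le\delta$ the equation $\Psi'(s)=x$ has a root $s_x\in[s_0,s_1]$, and $|s_x|\le C(q_j+|x-x_q|)$. The first two derivatives of $\Psi^*$ are $s_x$ and $1/\Psi''(s_x)$. Taylor's formula at $\Psi'(0)$ gives

$$J(q,\lambda)=q_j^2(\lambda-\theta_j)^2A(q,\lambda),\tag{2.3}$$

where $A$ is positive and continuous on a compact set, and equals $1/(2\sigma^2)$ when $q$ is concentrated on best populations. Also, since $\psi(s;\theta_l)\ge s\theta_l$,

$$J_j(q)\le q_jH(\Delta_j).\tag{2.4}$$

Let $\boldsymbol\gamma$ be $\boldsymbol\theta$ with $\theta_j$ replaced by $\lambda$. Let $g$ and $\tilde g$ be the densities of the block total $S$ under $\boldsymbol\theta$ and $\boldsymbol\gamma$, and put

$$Z=g(S)/\tilde g(S),\qquad D=\zeta^{-1}\log E_{\boldsymbol\theta}Z^\zeta\ge0.$$

**LEMMA 1.** *For every $\epsilon>0$ there are $\lambda>\theta^*$, $\zeta>0$ and $C$ such that $D$ is finite for every block and, for all large $L$ and all $q$,*

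$$D\le(1+\epsilon)LJ_j(q)+Cm/\sqrt L.\tag{2.5}$$

*Proof.* By (2.3), choose $\lambda\in(\theta^*,\lambda_0]$ with $J(q,\lambda)\le(1+\epsilon/2)J_j(q)$ for all $q$. We may suppose that $m\ge1$. Put $\xi=m/\sqrt L$ and $z=(S-Lx_q)/\sqrt L$. By (2.3), $LJ_j(q)$ lies between two positive multiples of $\xi^2$.

Tilt every summand by $e^{sx}$, where $s_0\le s\le s_1$, and let $g_s,\tilde g_s$ be the resulting densities of the total. The tilted summands belong to a family that is compact in total variation, with variances bounded below and third absolute moments bounded above. By (B) their characteristic functions satisfy $|\phi(t)|\le\exp\{-\min(t^2,1)/C\}$, for $|t|\le\pi$ in the integer case and for all $t$ in the continuous case. In the latter case also $\int|\phi|^2\le C$.

The Fourier inversion proof of the local limit theorem (cf. [12, Chapter VII]) therefore applies uniformly in $q$ and $s$. Thus $g_s$ and $\tilde g_s$ differ by $o(L^{-1/2})$, uniformly, from the normal densities with the same means and variances. In particular, for large $L$, $g_s\le CL^{-1/2}$ everywhere, and $\tilde g_s(S)\ge C^{-1}L^{-1/2}$ if $S$ is the mean of $\tilde g_s$.

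On the event $W=\{|z|\le\delta\sqrt L\}$ take $s=s_{S/L}$, as in the saddlepoint method [4]. Then $\tilde g(S)=e^{-L\Psi^*(S/L)}\tilde g_s(S)$. Using $g\le CL^{-1/2}$ and expanding $\Psi^*$ at $x_q$, we get

$$\log Z\le C+LJ(q,\lambda)+C\xi|z|+Cz^2\le(1+\epsilon)LJ_j(q)+C(1+z^2).\tag{2.6}$$

If instead we tilt $g$ by the same $s$, we get

$$\log Z\le C+m\{\psi(s;\theta_j)-\psi(s;\lambda)\}\le C(1+\xi^2+\xi|z|).\tag{2.7}$$

By Jensen's inequality, $E_{\boldsymbol\theta}Z^{2\zeta}$ is at most the corresponding quantity for the individual observations, namely

$$\big[E_{\theta_j}\{f(Y;\theta_j)/f(Y;\lambda)\}^{2\zeta}\big]^m.$$

By (C), the expression in brackets is finite for small $\zeta$ and tends to $1$ as $\zeta\to0$. Since $P_{\boldsymbol\theta}(W^c)\le2e^{-L/C}$, the Schwarz inequality gives $E_{\boldsymbol\theta}(Z^\zeta;W^c)\le2$ for small $\zeta$. With (2.2) and (2.6), this shows that for all $\zeta$ in some interval $(0,\zeta_1]$, where $\zeta_1\le1$,

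$$E_{\boldsymbol\theta}Z^\zeta\le C\exp\{\zeta(1+\epsilon)LJ_j(q)\}.\tag{2.8}$$

Fix $\zeta=\zeta_1/2$. Then (2.8) proves (2.5) when $\xi\ge1$.

Now let $\xi<1$. We first show that

$$\int(g-\tilde g)^+\le C\xi.\tag{2.9}$$

Some $\Pi_l$ with $l\ne j$ supplies at least $L/2k$ observations. By (B), the law of a sum of two of them dominates a positive multiple of a uniform law, either on an interval or on two consecutive integers. Their total thus contains a binomial number $N$ of independent uniform summands, with $EN$ of order $L$. For $N\ge1$ the sum of these has a unimodal density bounded by $CN^{-1/2}$. Consequently a shift by $x$ changes the law of the contribution of $\Pi_l$ by at most $C(1+|x|)/\sqrt L$ in total variation. The contribution of $\Pi_j$ has absolute mean $O(m)$ under both $\boldsymbol\theta$ and $\boldsymbol\gamma$, and (2.9) follows.

The event $F=\{|z|\le\delta/\xi\}$ is contained in $W$, and $Z\le C$ on $F$ by (2.7). Also $P_{\boldsymbol\theta}(F^c)\le C\xi^2$ by Chebyshev's inequality, and $E_{\boldsymbol\theta}Z^{2\zeta}\le C$ by (2.8). Therefore

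$$E_{\boldsymbol\theta}Z^\zeta-1\le CE_{\boldsymbol\theta}(1-Z^{-1})^++\{E_{\boldsymbol\theta}Z^{2\zeta}\,P_{\boldsymbol\theta}(F^c)\}^{1/2}\le C\xi,$$

because $E_{\boldsymbol\theta}(1-Z^{-1})^+$ is the left side of (2.9). This proves (2.5). ∎

With $\lambda$ and $\zeta$ as in Lemma 1, let $D_i$ be the value of $D$ for the division of block $i$ chosen by the rule. Put $V_N=D_1+\dots+D_N$. The next lemma does not use (1.4).

**LEMMA 2.** *Let $0<\alpha\le1$, and suppose that $R_n=O(n^{1-\alpha+\eta})$ at every parameter point, for every $\eta>0$. Then $\liminf_iV_{i-1}/u_i\ge\alpha$ a.s. $[P_{\boldsymbol\theta}]$.*

*Proof.* Let $\Lambda_N=\sum_{i\le N}\log Z_i$ be the log likelihood ratio of the first $N$ totals. Under $P_{\boldsymbol\theta}$ the sequence $\exp\{\zeta(\Lambda_N-V_N)\}$ is a nonnegative martingale. Hence $\Lambda_N\le V_N+O(1)$ a.s.

Let $N(n)$ be the number of looks strictly before $n$. The event $F_n=\{T_n(j)\le n/2\}$ is determined by the first $N(n)$ totals and the randomization. Since $\Pi_j$ is inferior under $\boldsymbol\theta$ and uniquely best under $\boldsymbol\gamma$, both $P_{\boldsymbol\theta}(F_n^c)$ and $P_{\boldsymbol\gamma}(F_n)$ are $O(n^{\eta-\alpha})$. The change of measure of [8] gives

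$$P_{\boldsymbol\theta}\{F_n,\ \Lambda_{N(n)}\le(\alpha-2\eta)\log n\}\le n^{\alpha-2\eta}P_{\boldsymbol\gamma}(F_n)=O(n^{-\eta}).$$

By the Borel–Cantelli lemma, $\liminf V_{N(n)}/\log n\ge\alpha$ a.s. as $n$ runs through the powers of $2$. If $n$ is the largest such power not exceeding $t_i$, then $N(n)\le i-1$ and $\log n\sim u_i$. The result follows because $V$ is nondecreasing. ∎

*Proof of Theorem 3.* We claim that, uniformly over all divisions $q$ of block $i$,

$$\sum_{j:\Delta_j>0}c_j\log\Big(1+\frac{L_iJ_j(q)}{\alpha u_i}\Big)\le(1+o(1))\frac{r_i}{M_i}.\tag{2.10}$$

If $\rho=0$, this follows from (2.4) and $\log(1+y)\le y$.

If $0<\rho<\infty$, our additional assumption gives $J_j(q)=H(q_j\Delta_j)$. By (1.8), the $j$th term is then at most $(1+o(1))\rho q_j\Delta_j=(1+o(1))\Delta_jm_{ij}/u_i$.

If $\rho=\infty$, suppose first that the inferior populations receive a proportion at most $(u_i/L_i)^{1/4}$ of the block. Then $J_j(q)=(1+o(1))q_j^2\Delta_j^2/2\sigma^2$ by (2.3). Since $\log(1+y)\le\sqrt y/\kappa$ and $c_j=\kappa\sigma\sqrt{2\alpha}$, the $j$th term is at most $(1+o(1))\Delta_jm_{ij}/\sqrt{L_iu_i}$. If they receive a larger proportion, then $r_i/M_i\ge C^{-1}(L_i/u_i)^{1/4}$, while the left side of (2.10) is $O(\log(L_i/u_i))$. This proves the claim.

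Fix $\epsilon>0$ and apply Lemmas 1 and 2 to each inferior population, writing $D_{ij}$ and $V_{ij}$ for the corresponding quantities. Almost surely, as $i\to\infty$,

$$\log\frac{V_{ij}}{V_{i-1,j}}\le(1+o(1))\log\Big(1+\frac{D_{ij}}{\alpha u_i}\Big)\le(1+\epsilon+o(1))\log\Big(1+\frac{L_iJ_j(q)}{\alpha u_i}\Big)+\frac{Cm_{ij}}{u_i\sqrt{L_i}}.$$

The last term is $o(1)r_i/M_i$ in all three cases. Multiply by $c_j$, sum over $j$ and $i$, and use (2.10). The logarithms telescope, giving

$$(1+2\epsilon)\sum_{i=2}^N\frac{r_i}{M_i}\ge\sum_jc_j\log V_{Nj}-O(1)\ge c(\boldsymbol\theta)\log u_N-O(1)\qquad\text{a.s.}$$

Now let $\epsilon\to0$. ∎

*Proof of Theorem* 1(i). Suppose that $R_{t_i}\le c'G(t_i)$ for all large $i$. We have $Er_i=R_{t_i}-R_{t_{i-1}}$, and $1/M_i$ is nonincreasing. Summation by parts yields

$$\sum_{i=2}^N\frac{Er_i}{M_i}\le c'\sum_{i=4}^N\frac{G(t_i)-G(t_{i-1})}{M_i}+O(1)\le c'\log u_N+O(1).$$

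Theorem 3 and Fatou's lemma show that $c'\ge c(\boldsymbol\theta)$. ∎

## 3. Construction of Rules That Attain the Bound

In a long block, the information about an inferior population grows as the square of the number of draws from it, while the cost grows linearly. Information should therefore be bought in large installments. One that raises the stock by the factor $1+y$ lasts until $\log\log n$ has increased by $\log(1+y)$, and (1.8) is the least cost per unit of $\log\log n$, measured in multiples of $M$.

We spread the expected cost evenly by giving the installments a random phase, a device familiar from the linear search problem [2]. Comparison with a leader comes from [8]. The use of an economical test backed by a costlier safe procedure follows [5, 9]. The tests rest on exponential supermartingales of the kind used in [10].

*Rounds and series.* Put $w_r=\sqrt r$, $\delta_r=w_{r+1}-w_r$ and $v_r=e^{w_r}$. Let $n_r$ be the first look at or after $\exp(v_r)$, so that $\log n_r=v_r+O(1)$. *Round* $r$ consists of the stages in $(n_r,n_{r+1}]$. Draw $U$ uniformly from $(0,1)$, and assign round $r$ to *series* $p=\lfloor r^{1/4}-U\rfloor$.

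Let $\chi(t)=|L(t)/\log t-\rho|$ if $\rho<\infty$, and $\chi(t)=\{\log t/L(t)\}^{1/2}$ if $\rho=\infty$. In series $p$ put

$$e_p=\sup_{t\ge\exp\exp(p^2)}\Big\{\Big|\frac{\log L(t)}{\log t}-\beta\Big|+\chi(t)\Big\},\qquad\epsilon=\max(p^{-1},e_p^{1/3}),\qquad\omega=\epsilon^{-1/2}.$$

We write $v$ for $v_r$. Uniformly in $U$, and for $r'$ in the same series as $r$,

$$\epsilon\to0,\qquad\omega\le r^{1/8},\qquad\delta_r=O(\epsilon^2),\qquad v_{r'}=v^{1+o(1)}.\tag{3.1}$$

The probability that round $r$ opens a series is $O(r^{-3/4})$.

*Trials.* Each round has a *leader* $\Pi_a$. Up to a sufficiently large initial round, which counts as opening a series, we sample from $\Pi_1$, and this is the first leader.

A *trial* of $\Pi_j$, $j\ne a$, is a run of consecutive blocks, of total length $B$, in which $m$ observations come from $\Pi_j$ and the rest from the leader. A number $s\in(-b,0)$ is attached to it beforehand, and its total is denoted by $S$. Trials are either *large* or *planned*, as specified below, and each population has at most one trial in a round.

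At the start of round $r$ draw $\tau_r$ independently, with $\log\log\tau_r$ uniform on $[w_r+\delta_r^2,\,w_{r+1}-\delta_r^2]$. The trials of the round are made consecutively, planned ones first, beginning with the block containing $\tau_r$. All other blocks go entirely to the leader. The specifications below and (1.3) ensure that, with $C$ independent of $\boldsymbol\theta$,

$$B\le C\{L(\tau_r)+\omega v\}\le C^2\tau_r,\qquad m\le C\omega M(\tau_r).\tag{3.2}$$

Moreover $\tau_r/n_r\to\infty$, and $\tau_r/n_{r+1}$ tends to $0$ faster than every power of $1/v$. The trials therefore end before $n_{r+1}/2$.

Let $\hat\mu_r$ be the mean of the observations in those blocks of the round that end after $n_{r+1}/2$. At the end of the round each trial receives the *score*

$$X=sS-B\psi(s;\mu_r^-),\qquad\mu_r^-=\hat\mu_r-vn_{r+1}^{-1/2},\tag{3.3}$$

with $X=-\infty$ if $\mu_r^-\notin\Theta$. We say that $\Pi_j$ is *cleared* in round $r$ if the scores of its earlier trials in the current series, against the current leader, add up to at least

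$$(1+\epsilon)\alpha v_{r+2}.\tag{3.4}$$

*Large trials.* Every $\Pi_j$, $j\neq a$, that is not cleared receives a large trial. It uses the shortest run with $B\ge\omega v$, and

$$m=\lceil(\omega vB)^{1/2}\rceil,\qquad s=-\omega^{-1/2}m/B.$$

It yields the estimate $\hat\Delta_j=(B\hat\mu_r-S)/m$ of $\theta_a-\theta_j$. If some such estimate is below $-\omega^{-1/3}$, the population with the smallest estimate leads in the next round. Otherwise the leader is retained.

*Planned trials.* In the opening round of a series no population is cleared. Keep the estimates $\hat\mu$ and $\hat\Delta_j$ from that round for the rest of the series, and put $\hat H(d)=H(d;\hat\mu)$ and $\hat\sigma^2=\psi''(0;\hat\mu)$. Provided that $\hat\Delta_j>0$ and that $\hat\mu$ and $\hat\mu-\hat\Delta_j$ lie in $\Theta$, define a number $y_j$ and a planned trial of $\Pi_j$ as follows.

* If $\rho=0$, put $y_j=\epsilon$. Use the shortest run with $B\ge y_jv/\hat H(\hat\Delta_j)$, and take $m=B$.
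* If $0<\rho<\infty$, let $\hat d$ be the smallest minimizer of $d/\log\{1+\rho\hat H(d)\}$ on $(0,\hat\Delta_j]$, and put $y_j=\rho\hat H(\hat d)$. Use one block, with $m=\lceil B\hat d/\hat\Delta_j\rceil$.
* If $\rho=\infty$, put $y_j=y_0$. Use one block, with $m=\lceil\hat\sigma(2y_0\alpha vB)^{1/2}/\hat\Delta_j\rceil$.

In each case $s$ solves $\psi'(s;\hat\mu)=\hat\mu-m\hat\Delta_j/B$.

Put $h_j=\log\{1+(1-3\epsilon)y_j\}$, and draw a new uniform variable $U_p$ after the opening round. A cleared population $\Pi_j$ receives its planned trial in round $r$ if $[w_r,w_{r+1})$ contains a point of

$$h_j(\mathbb Z+U_p+j/k).\tag{3.5}$$

The trial is omitted if it is undefined or if it would have $m>\min\{B,\omega M(\tau_r)\}$. This completes the definition of the rule, which we denote by $\varphi^*$.

**THEOREM 4.** *Assume* (1.3), (1.4) *and* (A)–(C). *For every $\boldsymbol\theta$, the regret of $\varphi^*$ satisfies $R_n\le(c(\boldsymbol\theta)+o(1))G(n)$ as $n\to\infty$ through the looks.*

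*Proof.* An inferior population is sampled either as the leader or as the subject of a trial.

By Lemma 3(i) below, the probability given $U$ that the leader at a stage $t$ of round $r+1$ is inferior is at most $Ct^{-\alpha-\alpha\epsilon}$, where $\epsilon$ is the value for round $r$. On the other hand,

$$M(t)/(t\log t)\ge t^{-\alpha-\epsilon^3}/\log t.$$

Since $\epsilon\log t/\log\log t\to\infty$, the first quantity is of smaller order than the second. As $G(n)\to\infty$, inferior leaders contribute $o(G(n))$ to the regret.

Now fix an inferior $\Pi_j$ and consider its trial, if any, in round $r$. Given the history up to the end of the opening round, the probability that (3.5) meets $[w_r,w_{r+1})$ is at most $\delta_r/h_j$. We apply Lemma 3(ii) on its event $E_r$, and (3.2) if $E_r$ fails or round $r$ opens a series. Since $\tau_r$ is independent of the past,

$$E(\Delta_jm\mid\tau_r)\le\big[(c_j+o(1))\delta_r+Cr^{1/8}(v^{-1/4}+r^{-3/4})\big]M(\tau_r)=(c_j+o(1))\delta_rM(\tau_r).$$

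If $n$ is a look, this trial contributes to $R_n$ only when $\tau_r\le n$. The density of $\log\log\tau_r$ is at most $(1+o(1))/\delta_r$ on $[w_r,w_{r+1}]$ and vanishes elsewhere. Summing over $r$, we find that the trials of $\Pi_j$ contribute at most

$$(c_j+o(1))\int_e^nM(t)\,d\log\log t=(c_j+o(1))G(n).\qquad∎$$

Since $G(n)=n^{\beta/2+o(1)}$ and $t_{i+1}/t_i$ is bounded, $\varphi^*$ satisfies (1.9). Thus Theorem 1(ii) follows once we have proved the lemma.

**LEMMA 3.** *Fix $\boldsymbol\theta$. The following hold for all large $r$, conditionally on $U$ and uniformly in $U$.*

(i) *The leader of round $r+1$ is inferior with probability at most $C\exp\{-(1+\epsilon)\alpha v_{r+2}\}$. The probability that a best leader is replaced after round $r$ is at most $e^{-v}$.*

(ii) *If round $r$ does not open a series, there is an event $E_r$, determined before $\tau_r$ is drawn, with $P(E_r^c)\le v^{-1/4}$. On $E_r$ the leader is best, every inferior $\Pi_j$ is cleared in round $r$, and its planned trial, if one is made, satisfies*

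$$\Delta_jm\le(c_j+o(1))h_jM(\tau_r),\tag{3.6}$$

*where the term $o(1)$ is nonrandom.*

*Proof.* (i) Let $A_r=\{|\hat\mu_r-\theta_a|\le vn_{r+1}^{-1/2}\}$. By (2.2),

$$P(A_r^c)\le2\exp(-v^2/C).\tag{3.7}$$

In a large trial, the error of $\hat\Delta_j$ is $B(\hat\mu_r-\theta_a)/m-(S-ES)/m$, where $ES$ is the mean given the past. On $A_r$ the first term is at most $v(B/n_{r+1})^{1/2}=o(v^{-1})$ in absolute value. Since $m^2/B\ge\omega v$, it follows from (2.2) and (3.7) that

$$P\{|\hat\Delta_j-(\theta_a-\theta_j)|>x\}\le4\exp(-x^2\omega v/C),\qquad v^{-1/3}\le x\le1.\tag{3.8}$$

Take $x=\omega^{-1/3}$. Outside an event of probability $o(e^{-2v_{r+2}})$, all estimates from the large trials of the round are then accurate to within $\omega^{-1/3}$. In that case a best leader is retained, and an inferior leader is replaced by a best population provided that some best population is not cleared.

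It remains to bound the probability that a best $\Pi_j$ is cleared against an inferior $\Pi_a$. Associate with each trial the ideal score $X^\circ=sS-B\psi(s;\theta_a)$. For a trial of this pair, (A) gives

$$E(e^{X^\circ}\mid\text{past})=\exp\big[m\{\psi(s;\theta_j)-\psi(s;\theta_a)\}\big]\le1.\tag{3.9}$$

By Markov's inequality, the sum of the ideal scores of this pair in the earlier rounds of the series reaches (3.4) with probability at most $\exp\{-(1+\epsilon)\alpha v_{r+2}\}$. Also $X\le X^\circ$ for a trial in round $r'$ whenever $A_{r'}$ holds. By (3.1) and (3.7), the probability that some $A_{r'}$ in the series fails is $o(e^{-2v_{r+2}})$. Summing over the pairs $(a,j)$ proves (i).

(ii) Let $r^\circ$ be the opening round of the series. Define $E_r$ by four requirements.

1. The leader of round $r^\circ$ is best and remains the leader through round $r$.
2. The events $A_{r'}$ hold for $r^\circ\le r'<r$.
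3. The estimates $\hat\Delta_j$ of round $r^\circ$ have errors at most $v_{r^\circ}^{-1/3}$.
4. Every trial of an inferior population in a round $r'$, $r^\circ\le r'<r$, has $X^\circ$ within $v_{r'}^{2/3}$ of its conditional mean.

The first three fail with probability $o(v^{-1})$, by (i), (3.7) and (3.8).

Suppose that they hold up to a given trial of an inferior $\Pi_j$, and for the moment let $v$ and $\tau$ refer to the round of that trial. The conditional mean of its ideal score is

$$B\{s(\theta^*-d)-\psi(s;\theta^*)\},\qquad d=m\Delta_j/B.\tag{3.10}$$

For a large trial this is at least $|s|m\Delta_j-CBs^2\ge\frac12\Delta_j\omega^{1/2}v$, and $Bs^2=O(v)$.

For a planned trial, let $s(d;\lambda)$ be the maximizer in (1.5). By (A) and Taylor's formula, $-s(d;\lambda)/d$ and $H(d;\lambda)/d^2$ are positive and locally Lipschitz, including at $d=0$. The estimates from round $r^\circ$ have errors $o(\epsilon)$. Hence $s=(1+o(\epsilon))s(d;\theta^*)$, and (3.10) equals $(1+o(\epsilon))BH(d)$. Throughout the round $\log t=(1+O(\epsilon^2))v$. We now distinguish the three cases.

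* If $\rho=0$, then $d=\Delta_j$, and the run exceeds its required length by $O(\epsilon^3v)$.
* If $0<\rho<\infty$, then $B=(1+o(\epsilon))\rho v$ and $d=(1+o(\epsilon))\hat d$. The ratio minimized in (1.8) tends to infinity as $d\to0$, locally uniformly in the parameters. Thus $\hat d$ stays away from $0$, and $\rho\hat d/\log(1+y_j)\to c_j$.
* If $\rho=\infty$, then $d=(1+o(\epsilon))\sigma(2y_0\alpha v/B)^{1/2}=O(\epsilon^3)$. All the $h_j$ are equal, so the offsets $j/k$ in (3.5) allow at most one planned trial in a round. Hence $B=L(\tau)$.

In each case $\epsilon\le y_j\le C$, $Bs^2=O(v)$, and

$$BH(d)=(1+o(\epsilon))\alpha y_jv,\qquad\Delta_jm=(c_j+o(1))h_jM(\tau).\tag{3.11}$$

This proves (3.6) and shows that no planned trial of $\Pi_j$ is omitted.

For both kinds of trial, $X^\circ$ has conditional variance $O(Bs^2)=O(v)$. By Chebyshev's inequality and (3.1), the fourth requirement adds at most $Crv^{-1/3+o(1)}$ to the probability of failure. Therefore $P(E_r^c)\le v^{-1/4}$.

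Finally we show, by induction on the rounds of the series, that $\Pi_j$ is cleared on $E_r$. Since $\partial\psi/\partial\theta=O(|s|)$ and $B|s|=O(m)$, a trial in round $r'$ has

$$0\le X^\circ-X\le Cmv_{r'}n_{r'+1}^{-1/2}=o(1)$$

by (3.2). Suppose that $\Pi_j$ has been cleared in all rounds strictly between $r^\circ$ and $r$. Each round contains at most one point of (3.5), because $\delta_r=o(h_j)$. So every such point $x$ in $[w_{r^\circ+1},w_r)$ has produced a planned trial, whose score is at least

$$(1-o(\epsilon))\alpha y_je^x\ge(1+2\epsilon)\alpha(e^{x+h_j}-e^x).$$

These bounds telescope. Including the opening trial, the total score is at least

$$\tfrac13\Delta_j\omega^{1/2}v_{r^\circ}+(1+2\epsilon)\alpha\,(v_r-e^{h_j}v_{r^\circ+1})\ge(1+2\epsilon)\alpha v_r,$$

since $h_j$ is bounded and $\omega\to\infty$. This exceeds (3.4), because $v_{r+2}/v_r=1+O(\epsilon^2)$. ∎

## 4. Exponential Families, Unknown Families and Special Distributions

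*Proof of Theorem 2.* Since $t_i\le iL_i\le t_{2i}$, the condition $t_i=o(i\log i)$ is equivalent to $L_i=o(\log t_i)$.

For $\theta<\lambda$, the difference $I(\theta,\lambda)-H(\lambda-\theta;\lambda)$ is the Kullback–Leibler number of $f(\cdot\,;\theta)$ relative to the exponential tilt of $f(\cdot\,;\lambda)$ that has mean $\theta$. It is therefore nonnegative, and it vanishes for all $\theta<\lambda$ exactly when the family is natural exponential.

Consider any rule whose regret is $o(n^\eta)$ for all parameters and all $\eta>0$. Lemma 1 and (2.4) give

$$V_N\le(1+2\epsilon)H(\Delta_j)T_{t_N}(j)+O(1).\tag{4.1}$$

By Lemma 2 with $\alpha=1$,

$$\liminf_{n\to\infty}T_n(j)/\log n\ge1/H(\Delta_j)\qquad\text{a.s.}\tag{4.2}$$

Sufficiency now follows from (4.2), Fatou's lemma and Theorem 4 with $\rho=0$.

Conversely, let the rule be asymptotically efficient. Take any $\boldsymbol\theta$ with exactly one inferior population $\Pi_j$, and write $I=I(\theta_j,\theta^*)$. Since $ET_n(j)/\log n\to1/I$, (4.2) forces $H(\Delta_j)=I$. Hence the family is natural exponential. The same two facts imply that $T_n(j)/\log n\to1/I$ in probability.

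Suppose that $L_N/u_N$ stays away from $0$ along a subsequence, and let $N'$ be the first index with $u_{N'}\ge2u_N$. By (1.3), $u_{N'}=2u_N+O(1)$. The monotone functions $x\mapsto T_{\lfloor t_N^x\rfloor}(j)/u_N$ converge in probability to $x/I$, uniformly on $[1,3]$. So the numbers $m_{ij}$, $N<i\le N'$, have sum $O_P(u_N)$ and maximum $o_P(u_N)$. By (2.3) and (2.5), along the subsequence,

$$V_{N'}-V_N\le C\sum_{N<i\le N'}\Big(\frac{m_{ij}^2}{L_i}+\frac{m_{ij}}{\sqrt{L_i}}\Big)=o_P(u_N).$$

With $\epsilon=1/4$, (4.1) now gives $V_{N'}\le(3/2+o_P(1))u_N$. But Lemma 2 gives $V_{N'}\ge(2-o(1))u_N$ a.s., a contradiction. ∎

When $\rho=\infty$, the rule uses $\psi$ only near $s=0$. This allows us to dispense with the parametric family.

**THEOREM 5.** *Assume* (1.3) *and* (1.4), *with $\rho=\infty$ and $\beta<1$. There is a rule, depending only on $k$ and the looks, such that for any $k$ nondegenerate distributions with moment generating functions finite near $0$,*

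$$\limsup_{n\to\infty}R_n/G(n)\le\kappa\sigma\sqrt{2-\beta}\;\#\{j:\Delta_j>0\}.$$

*Here $\sigma^2$ is the largest variance among the best populations.*

By Theorem 1(i), this constant cannot be improved by a rule satisfying (1.9), even if the distributions are known to belong to a given family satisfying (A)–(C).

*Proof.* The blocks used for $\hat\mu_r$ number $N\ge n_{r+1}^{1-\beta-o(1)}$. Let $Y_i$ be their totals, and let $\hat\sigma_r^2$ be the average of

$$\min\{(Y_i-L_i\hat\mu_r)^2/L_i,\ v\}.$$

On $A_r$, replacing $\hat\mu_r$ by the leader's mean $\theta_a$ changes each term by at most $2v^{3/2}(L_i/n_{r+1})^{1/2}=o(\epsilon^2)$. After this replacement the terms are independent. Their means are $\sigma_a^2+O(1/v)$, where $\sigma_a^2$ is the leader's variance, because the standardized totals have bounded fourth moments. By Hoeffding's inequality we may therefore add the requirement $|\hat\sigma_r^2-\sigma_a^2|\le\epsilon^2$ to $A_r$, and still have $P(A_r^c)\le C\exp(-v^2/C)$.

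Modify $\varphi^*$ as follows, with $\Theta$ the whole line. In planned trials take $\hat\sigma$ to be the estimate from the opening round, put $s=-m\hat\Delta_j/(B\hat\sigma^2)$, and omit the trial also if $|s|>\epsilon^2$. Replace the score and the ideal score by

$$X=s(S-B\mu_r^-)-\tfrac12Bs^2(\hat\sigma_r^2+\epsilon^{3/2}),$$

$$X^\circ=s(S-B\theta_a)-\tfrac12Bs^2(\sigma_a^2+\tfrac12\epsilon^{3/2}).$$

For large $r$ we have $X\le X^\circ$ on $A_r$. By (3.2), every trial has $m/B=O(\omega e_p)=O(\epsilon^2)$, and hence also $|s|=O(\epsilon^2)$. If $\theta_j\ge\theta_a$, expansion of the two cumulant generating functions gives

$$\log E\big(e^{s(S-B\theta_a)}\mid\text{past}\big)\le\tfrac12Bs^2\{\sigma_a^2+O(\epsilon^2)\}.$$

Thus the inequality in (3.9) holds in all sufficiently late series, and Lemma 3(i) follows as before.

In Lemma 3(ii), the bound for the mean of $X^\circ$ in a large trial is unchanged. A planned trial of an inferior population has $|s|=O(\epsilon^3)$, so it is not omitted. Its ideal score has conditional mean

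$$(1+o(\epsilon))\frac{m^2\Delta_j^2}{2B\sigma_a^2}=(1+o(\epsilon))\alpha y_0v,$$

and (3.6) holds because $\sigma_a\le\sigma$. For both kinds of trial, $X^\circ-X=o(1)+O(\epsilon^{3/2}Bs^2)=o(\epsilon v)$, which is absorbed in the bounds for the scores. The rest of the proofs of Lemma 3 and Theorem 4 applies without change. ∎

**EXAMPLE 1.** For normal populations with known variance $\sigma^2$, we have $H(d)=d^2/2\sigma^2$. This is a location family, so Theorem 1 gives the optimal constant for every $k$ and $\rho$. Put $I_j=\Delta_j^2/2\sigma^2$. The ratio in (1.6) decreases up to $y_0$ and then increases, so for $0<\rho<\infty$,

$$c_j=\begin{cases}\dfrac{\Delta_j}{I_j}\cdot\dfrac{\rho I_j}{\log(1+\rho I_j)},&\rho I_j\le y_0,\\[10pt] \kappa\sigma\sqrt{2\rho},&\rho I_j\ge y_0.\end{cases}$$

A close competitor is tried in whole blocks. A distant one is mixed with the leader, and its cost no longer depends on its mean. As $\rho\to0$ we recover the constant in (1.2).

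**EXAMPLE 2.** For Bernoulli and Poisson populations, (A)–(C) hold with $b=\infty$, and $H(d)=I(\theta^*-d,\theta^*)$. Under (1.3), the rate (1.2) is attainable exactly when $t_i=o(i\log i)$. For $\rho=\infty$, the constant (1.8) has $\sigma^2=\theta^*(1-\theta^*)$ and $\sigma^2=\theta^*$, respectively.

**EXAMPLE 3.** For $f(x;\theta)=\frac12e^{-|x-\theta|}$, we have $\psi(s;\theta)=s\theta-\log(1-s^2)$, $b=1$ and $\sigma^2=2$. Direct calculation gives

$$H(d)=\sqrt{1+d^2}-1-\log\frac{1+\sqrt{1+d^2}}2,\qquad I(\theta^*-d,\theta^*)=d-1+e^{-d}.$$

(The last two terms of $I$ are missing in [8, Example 4].) Theorem 1 again applies for every $k$ and $\rho$. As $d\to0$, $H(d)\sim d^2/4$ while $I\sim d^2/2$. Thus, for close means, observing only totals nearly doubles the optimal regret even when the blocks grow arbitrarily slowly.
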